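\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cG{\mathcal{G}}
\newcommand\cL{\mathcal{L}}
\newcommand\cT{\mathcal{T}}
\newcommand\cV{\mathcal{V}}
\newcommand\Sym{\mathrm{Sym}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Causal discovery from one moment restriction]{Causal discovery from one moment restriction, and the exact limits of identification}
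\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear acyclic model on $p$ variables with uncorrelated disturbances is not identified by its covariance matrix. Mesters, Ribot, Seigal and Zwiernik proved generic identifiability when $\binom p2$ one-sided entries of a higher moment tensor of the disturbances vanish, and argued that these zeros are minimal. We show that one linear restriction is enough: only the sum of the standardized entries has to vanish. We then give a necessary and sufficient condition for generic identifiability, for every graph and every irreducible algebraic restriction on the standardized moments. The least number of one-sided zeros that identifies all graphs is $\lfloor p/2\rfloor$, and a sequential algorithm attains it. For the complete graph the number is $\lceil (p-1)/4\rceil$. Finally, we determine exactly which light-tailed disturbance distributions allow identification of almost all coefficient matrices under order-dependent mean independence.
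\end{abstract}

\maketitle

\section{Introduction}

A linear structural equation model on a directed acyclic graph (DAG) expresses each variable as a linear function of its parents plus a disturbance. Second moments cannot reveal the direction of the edges, because successive regressions produce uncorrelated residuals in any order of the variables. The LiNGAM model of \citet{Shimizu2006} obtains the order from independent non-Gaussian disturbances, through independent component analysis \citep{Comon1994}. Later methods use regression residuals \citep{Shimizu2011} or finitely many moments \citep{WangDrton2020,Schneider2026}, still under independence.

Independence rules out common features of data, such as shared volatility. \citet{MRSZ2026} replace it by order-dependent mean independence, in a model they call LiMIAM. Their main result, Theorem~3.6, says that for any $d\ge3$ the coefficient matrix is generically identified by the second and $d$-th moments if the disturbances are uncorrelated and $\E[\eps_i^{d-1}\eps_j]=0$ whenever $j\ne i$ is not an ancestor of $i$. These are at least $\binom p2$ restrictions of order $d$. Their Proposition~3.16 states that identifiability is lost if the triangular pattern of zeros is replaced by a proper subset.

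This paper determines which restrictions are really needed, and for which disturbances they work. Throughout, the disturbances are uncorrelated and the graph and its order are unknown.
\begin{enumerate}
\item \emph{One restriction suffices} (Theorem~\ref{thm:one}). If $z$ denotes the standardized disturbances, then the single equation $\sum_{i<j}\E[z_i^{d-1}z_j]=0$ identifies every coefficient matrix, for generic disturbance moments. The theorem contains Theorem~3.6 of \citet{MRSZ2026} as a special case.
\item \emph{All identifying restrictions are classified} (Theorem~\ref{thm:all}). For any DAG and any irreducible algebraic restriction, we list the orders that generically fit the data. A restriction that is invariant under sign changes identifies all DAGs if and only if there is no coordinate plane whose rotations all preserve it.
\item \emph{The minimal numbers of one-sided zeros are $\lfloor p/2\rfloor$ and $\lceil(p-1)/4\rceil$}, for all DAGs and for the complete DAG respectively (Theorem~\ref{thm:zeros}). This corrects the minimality statement quoted above; see Remark~\ref{rem:correction}.
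\item \emph{The exceptional disturbances are explicit} (Theorem~\ref{thm:fixed}). In LiMIAM, genericity of the disturbances can be replaced by a necessary and sufficient condition on the edges. The only obstruction is an edge with a spherical pair of standardized disturbances, on which later disturbances carry no information in mean.
\end{enumerate}

The study of a moment restriction through the orthogonal matrices that preserve it comes from non-independent component analysis \citep{MestersZwiernik2024,Ribot2025}; see also \citet{Jiang2025} for simultaneous equations. There the mixing matrix is unrestricted, and at least $\binom p2$ restrictions are needed to fix a rotation. In an acyclic model only finitely many rotations compete with the truth. The difficulty is that they move with the unknown coefficients. Our main step describes, in graphical terms, the coordinate blocks that they preserve.

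The residual moments we use appear in \citet{WangDrton2020}, \citet{Schultheiss2024} and \citet{MRSZ2026}. \citet{Ouyang2026} also assume only uncorrelated disturbances, but identify the order from interventions. The link between mean independence and spherical symmetry goes back at least to \citet{Eaton1986}, and \citet[Remark~3.15]{MRSZ2026} note that elliptical laws can defeat their criterion. Theorem~\ref{thm:fixed} supplies an exact converse. For independent disturbances, the role of Gaussian components was studied by \citet{Hoyer2008}.

Section~\ref{sec:model} sets up the model and gives a first example. Section~\ref{sec:ident} contains the identification results, and Section~\ref{sec:alg} gives an algorithm that uses $\lfloor p/2\rfloor$ zeros. Two arguments are deferred to Appendix~\ref{sec:app}.

\section{Motivation: few restrictions can fix an order}\label{sec:model}

\subsection{Recursive linear models and admissible orders}

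Fix $p\ge2$ and $d\ge3$. Let $\cG$ be a DAG on $[p]$, labeled so that every edge $j\to i$ has $j<i$. Let $\R^\cG$ be the space of matrices $B=(\beta_{ij})$ with $\beta_{ij}=0$ unless $j\to i$ is an edge. We observe
\[
X=BX+\eps=A\eps,\qquad B\in\R^\cG,\quad A=(I-B)^{-1}.
\]
The disturbances are centered and uncorrelated, with positive variances and finite $d$-th moments. Put $z_i=\eps_i/\operatorname{sd}(\eps_i)$ and $\cT=\mu_d(z)=\E[z^{\otimes d}]\in\Sym^d(\R^p)$. Matrices act on tensors in the usual way, so that $Q\bullet\mu_d(z)=\mu_d(Qz)$.

An \emph{order} is a listing $\sigma=(\sigma_1,\dots,\sigma_p)$ of the nodes. Regress each $X_i$ on the variables that precede it in $\sigma$. Let $B^\sigma$ be the coefficient matrix, and let $z_i^\sigma$ be the standardized residual of $X_i$. Suppose that $X=B'X+\eps'$ is any representation with uncorrelated disturbances whose edges point forward in $\sigma$. Then $\eps_i'$ is uncorrelated with the predecessors of $X_i$, so $B'=B^\sigma$. Thus the matrices $B^\sigma$ are the only competitors of $B$. Moreover, $B^\sigma=B$ if and only if every edge with a nonzero coefficient points forward in $\sigma$.

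\begin{assumption}[Moment restriction]\label{ass:V}
The tensor $\cT$ lies in a known irreducible real algebraic set $\cV\subseteq\Sym^d(\R^p)$, for example a linear subspace.
\end{assumption}

The indices of $\cV$ refer to positions in the causal order, and we do not know which variable occupies which position. Call $\sigma$ \emph{admissible} if
\[
\mu_d(z^\sigma_{\sigma_1},\dots,z^\sigma_{\sigma_p})\in\cV .
\]
Both admissibility and $B^\sigma$ are determined by $(\mu_2(X),\mu_d(X))$. We say that $B$ is \emph{identifiable} at $(B,\cT)$ if $B^\sigma=B$ for every admissible $\sigma$. Competing representations may have any DAG and need not be generic.

Rescaling $X_i$ by $1/\operatorname{sd}(\eps_i)$ leaves every $z^\sigma$ unchanged and multiplies each $\beta_{ij}$ by a positive constant. We therefore take $\eps=z$ from now on. The results then hold for every value of the unknown variances.

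A property holds \emph{generically} if it fails only within a semialgebraic set of smaller dimension. In an irreducible algebraic set, this is the same as failing only within a proper algebraic subset. We use two standard facts \citep{BCR1998}. An analytic semialgebraic function on $\R^n$ is either identically zero or generically nonzero. A semialgebraic subset of $Y\times Y'$ has smaller dimension than $Y\times Y'$ if its fiber over a generic point of $Y$ has smaller dimension than $Y'$. We say that $\cV$ \emph{identifies} $\cG$ if $B$ is identifiable for generic $(B,\cT)\in\R^\cG\times\cV$.

\begin{remark}
Each specific linear restriction below is satisfied by the standard Gaussian law. Adding to its density a small polynomial times the indicator of the unit ball changes the moments of order at most $d$ in any prescribed direction. Hence an open subset of $\cV$ consists of moment tensors of actual disturbance distributions.
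\end{remark}

\subsection{Five variables and one zero}

The triangular pattern for five variables has ten zeros. On the complete graph, nine of them can be discarded.

\begin{example}\label{ex:five}
Let $p=5$, let $\beta_{ij}\ne0$ for all $j<i$, and impose only $\E[\eps_2^{d-1}\eps_4]=0$. An order $\sigma$ is admissible if $\E[(u^\top\eps)^{d-1}(v^\top\eps)]=0$, where $u^\top\eps$ and $v^\top\eps$ are its second and fourth residuals. This linear equation in $\cT$ follows from the imposed one only if $(u^\top x)^{d-1}(v^\top x)$ is a multiple of $x_2^{d-1}x_4$. In that case the two residuals are multiples of $\eps_2$ and $\eps_4$.

As a linear form in $X$, the disturbance $\eps_k$ involves exactly $X_1,\dots,X_k$, and it is correlated with $X_k$. If it is a multiple of the $k$-th residual, then $\{\sigma_1,\dots,\sigma_k\}=[k]$ and $\sigma_k=k$. Taking $k=2$ and $k=4$ gives $\sigma=(1,2,3,4,5)$. So for generic $\cT$ no other order is admissible.
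\end{example}

The same zero cannot orient the graph whose only edge is $1\to3$. Identification therefore depends on how the restriction interacts with the graph.

\section{Identification under general moment restrictions}\label{sec:ident}

We first express a change of order as a rotation of the disturbances. We then treat a single restriction, general restrictions, and patterns of zeros. The last subsection fixes the distribution of the disturbances.

\subsection{Changes of order as rotations}

Identify the random variable $u^\top\eps$ with $u\in\R^p$, so that covariance becomes the Euclidean inner product. Then $X_i$ is the $i$-th row $\alpha_i$ of $A$. For $S\subseteq[p]$ put
\[
U_S=\spn(\alpha_i:i\in S),\qquad \R^S=\spn(e_i:i\in S).
\]
If $S$ is closed under taking parents, then $U_S=\R^S$.

The Gram--Schmidt process, applied to the $\alpha_i$ in the order $\sigma$, gives orthonormal vectors $q_i$ with $z_i^\sigma=q_i^\top\eps$. Let $R_\sigma(B)$ be the orthogonal matrix whose $i$-th row is $q_i$. Let $P_\sigma$ be the permutation matrix with $(P_\sigma x)_k=x_{\sigma_k}$. Then
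\begin{equation}\label{eq:adm}
\sigma\text{ is admissible}\iff \bigl(P_\sigma R_\sigma(B)\bigr)\bullet\cT\in\cV .
\end{equation}
A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\begin{lemma}[Residual rotations]\label{lem:rot}
Fix an order $\sigma$.
\begin{enumerate}
\item[(i)] The map $R_\sigma$ is analytic and semialgebraic on $\R^\cG$, and $R_\sigma(0)=I$.
\item[(ii)] For every sign matrix $D$, we have $R_\sigma(DBD)=DR_\sigma(B)D$.
\item[(iii)] Suppose that $b$ precedes $a$ in $\sigma$, that $\beta_{ba}=\tan\theta$ with $|\theta|<\pi/2$, and that all other coefficients are zero. Then $q_i=e_i$ for $i\notin\{a,b\}$, and
\[
q_b=\sin\theta\,e_a+\cos\theta\,e_b,\qquad q_a=\cos\theta\,e_a-\sin\theta\,e_b .
\]
\item[(iv)] If $R_\sigma(B)$ is a signed permutation matrix, then $B^\sigma=B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A$ is invertible and polynomial in $B$. Gram--Schmidt uses only arithmetic operations and square roots of positive quantities, which gives (i). Replacing $B$ by $DBD$ replaces $\alpha_i$ by $D_{ii}D\alpha_i$, and hence $q_i$ by $D_{ii}Dq_i$. This gives (ii). In (iii) we have $\alpha_b=\tan\theta\,e_a+e_b$ and $\alpha_i=e_i$ for $i\ne b$, and the formulas follow.

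For (iv) we use the permutation argument of \citet{Shimizu2006}. We have $I-B^\sigma=\Delta R_\sigma(B)(I-B)$, where $\Delta$ is the diagonal matrix of residual standard deviations. So row $i$ of $I-B^\sigma$ is a multiple of row $\pi(i)$ of $I-B$, for some permutation $\pi$. Its $i$-th entry is one and $I-B$ is lower triangular, so $i\le\pi(i)$ for all $i$. Hence $\pi$ is the identity and all the multiples equal one.
\end{proof}

The \emph{symmetry group} of the restriction is
\[
H=\{Q\in O(p):Q\bullet\cV\subseteq\cV\}.
\]
For $Q\in H$ the descending chain of algebraic sets $Q^n\bullet\cV$ stabilizes, so $Q\bullet\cV=\cV$. Thus $H$ is a closed subgroup of $O(p)$.

A homogeneous polynomial $F$ of degree $d$ defines a linear functional on $\Sym^d(\R^p)$ by $\langle F,x^{\otimes d}\rangle=F(x)$, so that $\langle F,\cT\rangle=\E[F(z)]$. If $\cV$ is the linear subspace cut out by a space $L$ of such polynomials, then $Q\in H$ if and only if $L\circ Q=L$.

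\begin{lemma}[Rigid restrictions]\label{lem:rigid}
Suppose that $\cV$ is a linear subspace and that $H$ contains only signed permutation matrices. Then every $B$ is identifiable for all $\cT$ outside finitely many proper subspaces of $\cV$, which depend on $B$.
\end{lemma}

\begin{proof}
If $B^\sigma\ne B$, then $P_\sigma R_\sigma(B)\notin H$ by Lemma~\ref{lem:rot}(iv). By \eqref{eq:adm}, the tensors for which $\sigma$ is admissible form a proper subspace of $\cV$.
\end{proof}

\subsection{Identification from one restriction}

Let $F_p(x)=\sum_{1\le i<j\le p}x_i^{d-1}x_j$. Let $\cV^*$ be the hyperplane $\langle F_p,\cT\rangle=0$, that is,
\begin{equation}\label{eq:one}
\sum_{i<j}\E[z_i^{d-1}z_j]=0 .
\end{equation}
This equation does not require any disturbance to be mean independent of any other.

\begin{lemma}\label{lem:F}
If $Q\in O(p)$ and $F_p\circ Q=cF_p$ with $c\ne0$, then $Q$ is a sign matrix.
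\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=1$ being trivial. Write $\partial_v$ for the derivative in direction $v$. Then $\partial_{e_p}^2F_p=0$, and
\[
\partial_{e_p}\partial_v^2F_p(1,\dots,1)=(d-1)(d-2)\sum_{i<p}v_i^2 .
\]
So $\partial_v^2F_p$ is the zero polynomial exactly when $v\in\R e_p$. Since $\partial_v^2(F_p\circ Q)=(\partial_{Qv}^2F_p)\circ Q$, it follows that $Qe_p=\pm e_p$. By orthogonality, $Q$ preserves the hyperplane $x_p=0$. The restriction of $F_p$ to that hyperplane is $F_{p-1}$, so the induction hypothesis applies.
\end{proof}

\begin{theorem}[One restriction suffices]\label{thm:one}
Let $\cV=\cV^*$, so that competing representations need only satisfy \eqref{eq:one}. Let $\cG$ be any DAG.
\begin{enumerate}
\item[(a)] Every $B\in\R^\cG$ is identifiable from $(\mu_2(X),\mu_d(X))$ for all $\cT$ outside finitely many proper subspaces of $\cV^*$, which depend on $B$.
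\item[(b)] Let $\cL\subseteq\cV^*$ be an affine subspace that is closed under adding diagonal tensors. Then $B$ is identifiable for generic $(B,\cT)\in\R^\cG\times\cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:rigid} and~\ref{lem:F}.

For (b) we vary one marginal moment, as in Lemma~3.5 of \citet{MRSZ2026}. Let $\sigma$ be incompatible with $\cG$, so that $b$ precedes $a$ for some edge $a\to b$. The order $\sigma$ is admissible exactly at the zeros of
\[
h(B,\cT)=\bigl\langle F_p,(P_\sigma R_\sigma(B))\bullet\cT\bigr\rangle ,
\]
which is analytic and semialgebraic on $\R^\cG\times\cL$. Take $B$ as in Lemma~\ref{lem:rot}(iii), with $\theta\ne0$. The vector $P_\sigma R_\sigma(B)e_a$ has two nonzero entries, first $\sin\theta$ and then $\cos\theta$. Therefore
\[
h(B,\cT+e_a^{\otimes d})-h(B,\cT)=F_p\bigl(P_\sigma R_\sigma(B)e_a\bigr)=\sin^{d-1}\theta\,\cos\theta\ne0 .
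\]
So $h$ is generically nonzero. There are finitely many orders, and the claim follows.
\end{proof}

\begin{remark}
Let $\cL$ be defined by $\cT_{i,\dots,i,j}=0$ whenever $j\ne i$ is not an ancestor of $i$. Part (b) then gives Theorem~3.6 of \citet{MRSZ2026}, with uniqueness in a much larger class of representations. The number of restrictions cannot be reduced further, since without any restriction every order is admissible.
\end{remark}

\subsection{Characterization of all identifying restrictions}

Call two distinct indices $a,b$ \emph{twins} if $H$ contains all rotations of the plane $\R^{\{a,b\}}$, extended by the identity on the other coordinates. Equivalently, $J_{ab}=e_ae_b^\top-e_be_a^\top$ lies in the Lie algebra of $H$. Since $[J_{ab},J_{bc}]=J_{ac}$ for distinct $a,b,c$, the set $[p]$ is partitioned into \emph{twin classes}. Let $K=\prod_C SO(\R^C)$, with the product taken over the twin classes. Plane rotations generate $K$, so $K\subseteq H$.

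\begin{lemma}\label{lem:K}
Let $M$ be a connected subset of $H$ that contains $I$ and is closed under conjugation by sign matrices. Then $M\subseteq K$.
\end{lemma}

\begin{proof}
Let $H'=\bigcap_D DHD$, where $D$ ranges over the sign matrices. This is a closed subgroup of $H$ that contains $M$. Its Lie algebra is invariant under conjugation by sign matrices. We have $DJ_{ab}D=D_{aa}D_{bb}J_{ab}$, and distinct pairs $\{a,b\}$ give distinct characters $D\mapsto D_{aa}D_{bb}$. Hence the Lie algebra of $H'$ is spanned by the $J_{ab}$ that it contains. Each of these comes from a pair of twins. So the identity component of $H'$, which contains $M$, lies in $K$.
\end{proof}

Say that $\sigma$ \emph{overturns} an edge $j\to c$ if $c$, or some descendant of $c$ in $\cG$, precedes $j$ in $\sigma$. An overturned edge may itself point forward. For the chain $1\to2\to3$, the order $(3,1,2)$ overturns both edges.

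\begin{lemma}[Block structure]\label{lem:block}
Fix an order $\sigma$ and a partition of $[p]$ into blocks. The matrix $R_\sigma(B)$ is block diagonal for all $B\in\R^\cG$ if and only if every edge overturned by $\sigma$ has both ends in the same block.
\end{lemma}

We prove this lemma in Appendix~\ref{sec:app}.

\begin{theorem}[Exact criterion for generic identification]\label{thm:all}
Under Assumption~\ref{ass:V}, consider the following conditions on an order $\sigma$:
\begin{enumerate}
\item[(C1)] $P_\sigma\bullet\cV=\cV$;
\item[(C2)] every edge of $\cG$ overturned by $\sigma$ joins two twins.
\end{enumerate}
If both hold, then $\sigma$ is admissible for all $(B,\cT)\in\R^\cG\times\cV$. Otherwise $\sigma$ is inadmissible for generic $(B,\cT)$.

Consequently, $\cV$ identifies $\cG$ if and only if every order satisfying \textup{(C1)} and \textup{(C2)} is compatible with $\cG$. If this fails, then $B$ is not identifiable at any $(B,\cT)$ whose edge coefficients are all nonzero.
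\end{theorem}

\begin{proof}
We first show that (C1) and (C2) together are equivalent to
\begin{equation}\label{eq:inH}
P_\sigma R_\sigma(B)\in H\qquad\text{for all }B\in\R^\cG .
\end{equation}
Assume (C1) and (C2). By Lemma~\ref{lem:block}, $R_\sigma(B)$ is block diagonal for the twin classes. Each block is orthogonal, depends continuously on $B$, and is the identity at $B=0$. So it has determinant one. Hence $R_\sigma(B)\in K\subseteq H$, and \eqref{eq:inH} follows.

Conversely, assume \eqref{eq:inH}. Taking $B=0$ gives (C1). Hence $M=R_\sigma(\R^\cG)$ is contained in $H$. By Lemma~\ref{lem:rot}(i) and (ii), it satisfies the hypotheses of Lemma~\ref{lem:K}, so $M\subseteq K$. Lemma~\ref{lem:block} now gives (C2).

If \eqref{eq:inH} holds, then $\sigma$ is always admissible by \eqref{eq:adm}. Suppose that it fails. Then there are a tensor $\cT_0\in\cV$ and a polynomial $g$ vanishing on $\cV$ such that
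\[
B\longmapsto g\bigl((P_\sigma R_\sigma(B))\bullet\cT_0\bigr)
\]
is not identically zero. This function is analytic and semialgebraic, so it is nonzero for generic $B$. For such $B$, the tensors at which $\sigma$ is admissible form an algebraic subset of $\cV$ that omits $\cT_0$. This subset has smaller dimension because $\cV$ is irreducible. Hence the semialgebraic set of pairs $(B,\cT)$ at which $\sigma$ is admissible has smaller dimension than $\R^\cG\times\cV$.

Finally, when all edge coefficients are nonzero, $B^\sigma=B$ holds exactly when $\sigma$ is compatible with $\cG$. This gives the last two statements.
\end{proof}

\begin{corollary}\label{cor:twins}
If no edge of $\cG$ joins two twins, then $\cV$ identifies $\cG$. If $\cV$ is invariant under sign matrices, then the following also hold.
\begin{enumerate}
\item[(a)] $\cV$ identifies every DAG if and only if there are no twins.
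\item[(b)] Let $\cG$ contain the path $1\to2\to\dots\to p$, as the complete DAG does. Then $\cV$ identifies $\cG$ if and only if no two consecutive indices are twins.
\end{enumerate}
\end{corollary}

\begin{proof}
An order incompatible with $\cG$ overturns some edge. In case (b), it overturns an edge of the form $k\to k+1$. This proves the first statement and both ``if'' parts.

Now let $a<b$ be twins, and let $\sigma$ be obtained from $(1,\dots,p)$ by exchanging them. Then $P_\sigma$ is a quarter turn of $\R^{\{a,b\}}$ times a sign matrix, so (C1) holds. The edge $a\to b$ is the only overturned edge if it is the only edge of $\cG$, or if $b=a+1$. In both cases (C2) holds and $\sigma$ is incompatible with $\cG$.
\end{proof}

\begin{remark}
These proofs use nothing about $\Sym^d(\R^p)$ except that it is a finite-dimensional polynomial representation of $O(p)$. They apply unchanged to restrictions on cumulants and to joint restrictions on several orders.
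\end{remark}

\subsection{Minimal patterns of one-sided zeros}

For a set $W$ of pairs $(i,j)$ with $i<j$, let
\[
\cV(W)=\{\cT:\cT_{i,\dots,i,j}=0\text{ for all }(i,j)\in W\}.
\]
This restriction is invariant under sign matrices and is unaffected by standardization. It is cut out by $L_W=\spn(x_i^{d-1}x_j:(i,j)\in W)$.

\begin{lemma}\label{lem:W}
For $\cV(W)$, the indices $a,b$ are twins if and only if neither is the first entry of a pair in $W$ and
\begin{equation}\label{eq:same}
\{i:(i,a)\in W\}=\{i:(i,b)\in W\}.
\end{equation}
If there are no twins, then $H$ contains only signed permutation matrices.
\end{lemma}

\begin{proof}
The indices $a,b$ are twins exactly when $L_W$ is invariant under $x_a\partial_b-x_b\partial_a$. A polynomial lies in $L_W$ if and only if each of its terms does. For a monomial $m$, the terms $x_a\partial_bm$ and $x_b\partial_am$ cannot cancel. So $a,b$ are twins exactly when $L_W$ is invariant under both $x_a\partial_b$ and $x_b\partial_a$.

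Suppose that $(a,j)\in W$ and let $m=x_a^{d-1}x_j$. If $j=b$, then $x_a\partial_bm=x_a^d\notin L_W$. If $j\ne b$, then $x_b\partial_am=(d-1)x_a^{d-2}x_bx_j$ involves three variables and is not in $L_W$. So a twin is never a first entry. If neither $a$ nor $b$ is a first entry, the two operators send $x_i^{d-1}x_b$ to $x_i^{d-1}x_a$ and back, and annihilate the other generators. Invariance is then equivalent to \eqref{eq:same}.

For the last statement, let $q$ be a row of some $Q\in H$. The space $L_W$ is invariant under each $x_i\partial_i$. Since $L_W\circ Q=L_W$, it is also invariant under
\[
(q^\top x)\,\partial_q=\sum_{a,b}q_aq_b\,x_a\partial_b .
\]
Apply this operator to a monomial $m\in L_W$. The nonzero terms with $a\ne b$ are multiples of the monomials $mx_a/x_b$, which differ from each other and from $m$. So if $q_aq_b\ne0$ with $a\ne b$, then $L_W$ is invariant under $x_a\partial_b$ and $x_b\partial_a$, and $a,b$ are twins. Without twins, every row of $Q$ has a single nonzero entry.
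\end{proof}

\begin{theorem}[Sharp number of one-sided zeros]\label{thm:zeros}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] The least size of a set $W$ such that $\cV(W)$ identifies every DAG is $\lfloor p/2\rfloor$. Whenever $\cV(W)$ identifies every DAG, each $B$ is identifiable for all $\cT$ outside finitely many proper subspaces of $\cV(W)$.
\item[(b)] The least size of a set $W$ such that $\cV(W)$ identifies the complete DAG is $\lceil(p-1)/4\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call an index covered if it occurs in a pair of $W$. By Lemma~\ref{lem:W}, any two uncovered indices are twins. If the pairs in $W$ are disjoint, there are no other twins.

For (a), Corollary~\ref{cor:twins} shows that at least $p-1$ indices must be covered. Hence $|W|\ge\lfloor p/2\rfloor$. Equality is attained by
\begin{equation}\label{eq:match}
W_0=\{(2k-1,2k):1\le k\le\lfloor p/2\rfloor\}.
\end{equation}
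The second statement follows from Lemmas~\ref{lem:W} and~\ref{lem:rigid}.

For (b), at least one of $2k-1$ and $2k$ must be covered for each $k\le m=\lfloor p/2\rfloor$. Hence $|W|\ge\lceil m/2\rceil=\lceil(p-1)/4\rceil$. To attain the bound, take the pairs $(2,4),(6,8),\dots$, and add $(2m-1,2m)$ if $m$ is odd. These pairs are disjoint and cover all even indices, so no two consecutive indices are twins.
\end{proof}

\begin{remark}\label{rem:correction}
Proposition~3.16 of \citet{MRSZ2026} asserts that generic identifiability fails when $W$ is a proper subset of $\{(i,j):i<j\}$. Its proof relabels the omitted pair as $(1,2)$ and passes to two nodes. This discards the restrictions that link those nodes to the others, and for $p\ge3$ the assertion does not hold for all such $W$. If one pair other than $(p-1,p)$ is omitted, each of $1,\dots,p-1$ is still a first entry. There are then no twins, and every DAG is identified. The proposition is correct in the worst-case sense of its title: omitting $(p-1,p)$ makes $p-1$ and $p$ twins.
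\end{remark}

\subsection{Identification for a fixed disturbance distribution}

We now return to the full triangular pattern and remove genericity from the disturbances. To treat moments and distributions together, we also allow $d=\infty$. Say that $v^\top\eps$ is \emph{centered given} $u^\top\eps$ if
\[
\E[(u^\top\eps)^{d-1}(v^\top\eps)]=0\quad(d<\infty),\qquad
\E[v^\top\eps\mid u^\top\eps]=0\quad(d=\infty).
\]

\begin{assumption}[Ordered LiMIAM]\label{ass:ord}
The law of $\eps$ is fixed, and $\eps_j$ is centered given $\eps_i$ for all $i<j$. If $d=\infty$, then $\E[e^{\delta\|\eps\|}]<\infty$ for some $\delta>0$.
\end{assumption}

In this subsection, $\sigma$ is admissible if $z_j^\sigma$ is centered given $z_i^\sigma$ whenever $i$ precedes $j$ in $\sigma$. For $d=\infty$ this is a property of the distribution of $X$.

Let $f(t)=\E[(t^\top\eps)^d]$ if $d<\infty$, and let $f$ be the characteristic function of $\eps$ if $d=\infty$. In both cases $f$ is real analytic on $\R^p$. By differentiation, and by uniqueness of Fourier transforms when $d=\infty$,
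\begin{equation}\label{eq:f}
v^\top\eps\text{ is centered given }u^\top\eps\iff \partial_vf(su)=0\text{ for all }s\in\R .
\end{equation}

Let $\prec$ be the transitive closure of the following \emph{generating pairs} $i\prec j$: the edges $i\to j$, and the pairs $i\ne j$ such that $\eps_i$ is not centered given $\eps_j$. Every generating pair has $i<j$, so $\prec$ is a strict partial order. Under Assumption~3.2 or~3.9 of \citet{MRSZ2026}, it is just ancestry in $\cG$.

Call an edge $a\to b$ \emph{reversible} if
\begin{enumerate}
\item[(R1)] there is no $c$ with $a\prec c\prec b$;
\item[(R2)] the restriction of $f$ to $\R^{\{a,b\}}$ is rotation invariant;
\item[(R3)] $\partial_cf=0$ on $\R^{\{a,b\}}$ for every $c\ne b$ with $a\prec c$.
\end{enumerate}
For $d=\infty$, condition (R2) says that $(\eps_a,\eps_b)$ is spherically distributed, and (R3) says that $\E[\eps_c\mid\eps_a,\eps_b]=0$. For finite $d$, they say that $\E[(\eps_a\sin\theta+\eps_b\cos\theta)^d]$ is constant in $\theta$ and that $\E[\eps_a^k\eps_b^{d-1-k}\eps_c]=0$ for $0\le k\le d-1$. None of the three conditions involves the value of $B$.

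A node $b\notin S$ \emph{passes at} $S$ if every element of $U_{S\cup\{b\}}^\perp$ is centered given the residual of $X_b$ on $X_S$. The space $U_{S\cup\{b\}}^\perp$ is spanned by the residuals of the remaining variables. So this is the population test used by the DirectLiMIAM algorithm of \citet{MRSZ2026} after $S$ has been removed. Call $S$ a \emph{lower set} if $i\prec j$ and $j\in S$ imply $i\in S$.

\begin{lemma}[Source detection]\label{lem:source}
Under Assumption~\ref{ass:ord}, let $S$ be a lower set and let $b\notin S$.
\begin{enumerate}
\item[(i)] If $S\cup\{b\}$ is a lower set, then $b$ passes at $S$ for every $B\in\R^\cG$.
\item[(ii)] If $S\cup\{b\}$ is not a lower set and no edge is reversible, then $b$ passes at $S$ only for $B$ in a proper algebraic subset of $\R^\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the residual of $X_b$ is $\eps_b$, and $U_{S\cup\{b\}}^\perp$ is spanned by the $e_c$ with $c\notin S\cup\{b\}$. No such $c$ satisfies $c\prec b$, so each $\eps_c$ is centered given $\eps_b$.

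For (ii), residual vectors are rational functions of $B$ with nowhere vanishing denominators. Condition \eqref{eq:f} says that all Taylor coefficients of $s\mapsto\partial_vf(su)$ vanish, and these are polynomials in $(u,v)$. Hence the set of $B$ for which $b$ passes is algebraic. Suppose that it is all of $\R^\cG$. We will find a reversible edge.

Choose $a$ maximal for $\prec$ among the nodes outside $S$ with $a\prec b$. Since $S$ is a lower set, every $c$ with $a\prec c$ lies outside $S$. Maximality gives (R1), so $a\prec b$ is a generating pair. Since $b$ passes when $B=0$, the disturbance $\eps_a$ is centered given $\eps_b$. So $a\to b$ is an edge.

Now set $\beta_{ba}=\tan\theta$ and all other coefficients to zero. Then $U_S=\R^S$, and the residual of $X_b$ is a multiple of $u(\theta)=\sin\theta\,e_a+\cos\theta\,e_b$. The space $U^\perp_{S\cup\{b\}}$ contains $u'(\theta)$, and it contains $e_c$ for every $c\ne b$ with $a\prec c$. By \eqref{eq:f},
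\[
\partial_{u'(\theta)}f(su(\theta))=0,\qquad \partial_cf(su(\theta))=0
\qquad(s\in\R,\ |\theta|<\pi/2).
\]
The points $su(\theta)$ are dense in $\R^{\{a,b\}}$. So the angular derivative of $f$ and the derivatives $\partial_cf$ vanish on this plane. These are (R2) and (R3).
\end{proof}

\begin{theorem}[Exact condition on the disturbances]\label{thm:fixed}
Under Assumption~\ref{ass:ord}, the following hold.
\begin{enumerate}
\item[(a)] If no edge is reversible, then every $B$ outside a proper algebraic subset of $\R^\cG$ is identifiable, and successive removal of passing nodes returns an order compatible with $\cG$.
\item[(b)] If $a\to b$ is reversible, then no $B$ with $\beta_{ba}\ne0$ is identifiable.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), exclude the finitely many algebraic sets of Lemma~\ref{lem:source}(ii). At each lower set, the passing nodes are then exactly the $\prec$-minimal remaining nodes. By induction, successive removal visits only lower sets and ends with a compatible order. Every admissible order arises in this way. Indeed, $\sigma_k$ passes at $\{\sigma_1,\dots,\sigma_{k-1}\}$, because the vectors $q_{\sigma_l}$ with $l>k$ span $U^\perp_{\{\sigma_1,\dots,\sigma_k\}}$.

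For (b), let $S$ consist of the nodes $c\ne a$ that do not satisfy $a\prec c$. This is a lower set. By (R1), so are $S\cup\{a\}$ and $S\cup\{a,b\}$. Let $\rho$ list $S$ in increasing order, then $a,b$, then the other nodes in increasing order. This order extends $\prec$. Hence its residuals are the $\eps_i$, and it is admissible.

Let $\tau$ be $\rho$ with $a$ and $b$ exchanged. All other nodes keep their sets of predecessors, and so keep their residuals. The new vectors $q_b,q_a$ form an orthonormal basis of $\R^{\{a,b\}}$. They are centered given each earlier residual, because \eqref{eq:f} is linear in $v$. By (R2), $z_a^\tau$ is centered given $z_b^\tau$. By (R3), each later residual is centered given either of them. So $\tau$ is admissible. But $B^\tau\ne B$ when $\beta_{ba}\ne0$.
\end{proof}

\begin{remark}
Theorem~3.14 of \citet{MRSZ2026} rests on their Assumption~3.12, which postulates that the passing nodes are exactly the sources at every step. In their model with an exponential moment, the proof above shows that this holds for almost every $B$ if and only if no edge is reversible. It is enough that no edge carries a spherical pair. Note that the competitor in (b) satisfies the triangular restrictions for its own order. We do not claim that it also satisfies their additional restrictions between nodes unrelated by ancestry.
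\end{remark}

\begin{example}
Condition (R3) cannot be left out. Let $d=\infty$ and let $\cG$ be complete on three nodes. Take $\eps_1,\eps_2$ independent standard Gaussian and $\eps_3=\operatorname{sign}(\eps_1\eps_2)$. The disturbances are pairwise independent, so Assumption~\ref{ass:ord} holds. Only the edge $1\to2$ satisfies (R2), and it violates (R3). Almost every $B$ is therefore identifiable, although $(X_1,X_2)$ is jointly Gaussian.
\end{example}

\begin{remark}\label{rem:tails}
The exceptional set in (a) can contain matrices with nonzero edge coefficients. For $\eps$ uniform on a square and $\beta_{21}=1$, both orders are admissible, because the square rotated by $\pi/4$ is still symmetric about both axes \citep[cf.][Section~3]{Ribot2025}. Also, the exponential moment cannot be weakened to finiteness of all moments. A counterexample is given in Appendix~\ref{sec:app}.
\end{remark}

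\section{A causal discovery algorithm with the fewest zeros}\label{sec:alg}

Under a general restriction, $B$ can be found by checking all $p!$ orders. The optimal pattern $W_0$ in \eqref{eq:match} permits a sequential search in the style of DirectLiNGAM \citep{Shimizu2011} and DirectLiMIAM. Sources need no longer pass the DirectLiMIAM test, so Algorithm~\ref{alg:pair} removes two nodes at a time. It evaluates $O(p^3)$ moments.

\begin{algorithm}[ht]
\caption{Removal of source pairs (population version)}\label{alg:pair}
\begin{algorithmic}[1]
\Require $\mu_2(X)$ and $\mu_d(X)$
\State $S\gets\varnothing$ and $\sigma\gets()$
\While{at least two nodes lie outside $S$}
\State for distinct $i,j\notin S$, let $Y_i$ be the residual of $X_i$ on $X_S$, and let $Y_{j\mid i}$ be the residual of $X_j$ on $X_{S\cup\{i\}}$
\State choose any $(i,j)$ with $\E[Y_i^{d-1}Y_{j\mid i}]=0$
\State append $i$ and then $j$ to $\sigma$, and add both to $S$
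\EndWhile
\State append the remaining node, if there is one
\State \Return $\sigma$ and $B^\sigma$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
For every strictly lower triangular $B$, and all $\cT$ outside finitely many proper subspaces of $\cV(W_0)$, every run of Algorithm~\ref{alg:pair} terminates and returns $B$.
\end{proposition}

\begin{proof}
Take parents with respect to the nonzero entries of $B$. For a triple $(S,i,j)$, write $Y_i=u^\top\eps$ and $Y_{j\mid i}=v^\top\eps$, and put $g(x)=(u^\top x)^{d-1}(v^\top x)$. The test is $\langle g,\cT\rangle=0$. For each triple with $g\notin L_{W_0}$, exclude the proper subspace on which the test holds. A pair can now be chosen only if
\[
g=\sum_k c_k\,x_{2k-1}^{d-1}x_{2k}.
\]
The first partial derivatives of $g$ span a space of dimension at most two. Those of the right side span a space of dimension $2\,|\{k:c_k\ne0\}|$. Since $g\ne0$, exactly one $c_k$ is nonzero. As $d-1\ge2$, unique factorization shows that $Y_i$ is a multiple of $\eps_{2k-1}$ and $Y_{j\mid i}$ is a multiple of $\eps_{2k}$.

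The residual $Y_i$ is uncorrelated with $X_S$, while $\eps_{2k-1}$ is correlated with $X_{2k-1}$. So $2k-1\notin S$. As a linear form in $X$, the residual $Y_i$ involves only the nodes in $S\cup\{i\}$, while $\eps_{2k-1}$ involves exactly $2k-1$ and its parents. Hence $i=2k-1$ and its parents lie in $S$. In the same way, $j=2k$ and its parents lie in $S\cup\{i\}$.

By induction, $S$ is always a union of pairs from $W_0$ and is closed under taking parents. The first pair $(2k-1,2k)$ not yet removed therefore has residuals $\eps_{2k-1}$ and $\eps_{2k}$, and it satisfies the test. So the algorithm never stalls. Every node is listed after its parents, which gives $B^\sigma=B$.
\end{proof}

\section{Conclusion}

With uncorrelated disturbances, one linear restriction on a higher moment can identify a linear acyclic model in any dimension. Whether a given restriction identifies a given graph is decided by the permutations and coordinate rotations that preserve it. Under the full triangular pattern, a fixed disturbance distribution prevents generic identification only through a reversible edge.

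All of these results concern population quantities. Fewer restrictions leave less room for misspecification, but they may separate the orders by smaller margins, and we have not studied the cost in sample size. We also do not know whether the order can be recovered in polynomial time from \eqref{eq:one} alone.

\appendix

\section{Omitted proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For an initial segment $S$ of $\sigma$, let $\Pi_S=\sum_{i\in S}q_iq_i^\top$ be the orthogonal projector onto $U_S$.

Suppose first that $R_\sigma(B)$ is block diagonal for all $B$. Then so is every $\Pi_S$. Let $j\to c$ be overturned, and let $S$ be the set of nodes that precede $j$ in $\sigma$. Some directed path starts with $j\to c$ and reaches $S$. Stop it at its first node $k\in S$, possibly $k=c$, and let $\Gamma$ be its set of nodes. Give the edges of this path coefficient one and all other edges coefficient zero. Then $\alpha_k=\sum_{i\in\Gamma}e_i$. Every other $i\in S$ lies outside $\Gamma$ and has $\alpha_i=e_i$. Hence $(\Pi_S)_{jc}=1/|\Gamma|\ne0$, so $j$ and $c$ lie in the same block.

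Conversely, suppose that every overturned edge lies within a block. Fix $B$ and an initial segment $S$. Since $A(I-B)=I$, the space $U_S^\perp$ is spanned by the columns
\[
w_j=e_j-\sum_{c:\,j\to c}\beta_{cj}e_c,\qquad j\notin S,
\]
of $I-B$. Let $N$ be the set of nodes that are not in $S$ and have no descendant in $S$. This set is closed under taking children. By triangularity, the $w_j$ with $j\in N$ span $\R^N$. So $U_S^\perp$ is spanned by the $e_j$ with $j\in N$, together with
\[
\widetilde w_j=e_j-\sum_{c\notin N:\,j\to c}\beta_{cj}e_c,\qquad j\notin S\cup N .
\]
In this sum, $c$ or one of its descendants lies in the initial segment $S$, while $j$ does not. Each such edge $j\to c$ is therefore overturned, and $\widetilde w_j$ is supported in the block of $j$. Thus $U_S^\perp$ is spanned by vectors that are each supported in one block, and $\Pi_S$ is block diagonal.

The matrix $q_iq_i^\top$ is a difference of two such projectors. So $q_i$ is supported in a single block. The norm of the part of $q_i$ in the block of $i$ is then a continuous function on $\R^\cG$ with values in $\{0,1\}$. It equals one at $B=0$, and hence everywhere. This shows that $R_\sigma(B)$ is block diagonal.
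\end{proof}

\begin{proof}[The counterexample in Remark~\ref{rem:tails}]
Let $p=2$, let $d=\infty$, and let $\cG$ be the edge $1\to2$. Choose a nonzero, real, even, smooth function $\psi$ on $\R^2$, supported in two small discs around $\pm(1,1)$. Its inverse Fourier transform $h$ is a real Schwartz function. All moments of $h$, including its integral, are zero because $\psi$ vanishes near the origin.

Put $g(x)=\max_{\|y\|=\|x\|}|h(y)|$. This function is radial and rapidly decreasing, and $g+h\ge0$. Let $\eps$ have density proportional to $g+h$. All its moments are finite and agree with those of a spherical law. After a common rescaling, its covariance is the identity.

Up to that rescaling, the characteristic function $f$ is a radial function plus a nonzero multiple of $\psi$. It is not radial, so the edge is not reversible. However, $f$ agrees with a radial function near every line through the origin that misses the two discs. By \eqref{eq:f}, we get $\E[v^\top\eps\mid u^\top\eps]=0$ whenever $u$ spans such a line and $v\perp u$. Taking $u=e_1$ gives $\E[\eps_2\mid\eps_1]=0$. Taking $u=(\beta_{21},1)$ shows that the reversed order is admissible for all $\beta_{21}$ outside a short interval around $1$. So the conclusion of Theorem~\ref{thm:fixed}(a) fails.
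\end{proof}

\end{document}
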